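# Risk-aware Stochastic Shortest Path Is Well-Conditioned

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the transition probabilities of a *Markov decision process* (MDP) must be known in order to minimize the *conditional value-at-risk* (CVaR) of the total cost. Optimal policies may count exponentially many steps, and policies that count can amplify tiny modelling errors without bound. We show that the optimum is nevertheless stable: relative errors of $\varepsilon$ change the optimal CVaR of an $n$-state MDP by a factor of at most $(1+\varepsilon)^{12n}$. The bound does not depend on the risk threshold, the costs, the horizon, or the smallest probability. It holds for every spectral risk measure with bounded spectrum, and the exponent is optimal up to a constant factor. We also give a sharp bound for Markov chains, and we determine the exact power of the threshold that an optimal policy can lose in the perturbed model.

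## 1 Introduction

*Markov decision processes* (MDP) describe systems whose evolution depends both on a controller and on chance. In the *stochastic shortest path* (SSP) problem (Bertsekas and Tsitsiklis 1991), the controller pays for each action until it reaches a goal. A risk-aware controller judges the total cost by its *conditional value-at-risk* (CVaR), the average over the worst fraction $\mathsf t$ of outcomes.

Meggendorfer (2022) solves this problem exactly and shows that it differs markedly from minimizing the expectation. The relevant horizon can be exponential in the size of the model, and optimal policies can require exponential memory. He mentions the effect of rounding errors as a topic for future work.

These findings raise a question that precedes the choice of an algorithm. Transition probabilities are estimated or rounded, and a relative error of $\varepsilon$ per transition changes the probability of a path of length $m$ by up to $(1+\varepsilon)^m$. Here $m$ is exponential, and CVaR deliberately magnifies rare paths. One might therefore expect the optimal CVaR to be meaningful only when $\varepsilon$ is exponentially small. Our goal is to show that $\varepsilon$ only has to be small compared to the reciprocal of the number of states.

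**Related Work.** Relative errors of $\varepsilon$ change the stationary distribution, exit probabilities, and expected hitting times of an $n$-state Markov chain by a factor of $(1+\varepsilon)^{O(n)}$ (Freidlin and Wentzell 1984; O'Cinneide 1993; Alfa, Xue, and Ye 2002). Solan (2003) and Chatterjee (2012) derive corresponding bounds for stochastic games, by way of discounted objectives with stationary optimal strategies. CVaR has stationary optimal policies only after the accumulated cost is added to the state (Bäuerle and Ott 2011). This makes $n$ exponential.

The closest result we know is the stability lemma of Zhang, Ji, and Du (2022). It bounds the change in the finite-horizon expected reward of a *stationary* policy by a factor of $(1+\varepsilon)^{O(n)}$, for every horizon. It covers neither policies with memory nor tail averages. Li, Wang, and Yang (2021) allow non-stationary policies, but their analysis needs errors that shrink with the horizon. Shao, Gupta, and Haskell (2022) give perturbation bounds for nested risk measures, which differ from the CVaR of the total cost. Chow et al. (2015) express CVaR as a worst-case expectation over perturbed models, whereas we ask how CVaR itself reacts to perturbations.

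We use several known ideas. The reduction of risk minimization to an expected convex penalty is due to Rockafellar and Uryasev (2002), Bäuerle and Ott (2011), and Bäuerle and Glauner (2021). Monotonicity of optimal values in the remaining horizon is a tool of horizon-free learning (Zhang et al. 2024). Our maximal inequality is modelled on the martingales of Azéma and Yor (1979).

**Contributions & Novelty.** We give what are, to our knowledge, the first perturbation bounds for optimal CVaR that are independent of both horizon and threshold. We measure a perturbation by a distance $D$, which is at most $2n\ln(1+\varepsilon)$ for relative errors of $\varepsilon$.

- On *Markov chains*, CVaR changes by a factor of at most $e^{D}$, at all thresholds. This is sharp (Theorem 1).
- On *MDP*, the optimal CVaR, and more generally the optimal spectral risk, changes by a factor of at most $e^{6D}$ (Theorem 2). This is our main result.
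- *Every CVaR-optimal policy* loses a factor of at most $e^{2D}\,\mathsf t^{-(1-e^{-D})}$ when it is executed in the perturbed model. The exponent of $\mathsf t$ is exact (Theorem 3).

## 2 Preliminaries

An MDP $\mathcal M=(S,A,\hat s,\Delta,C)$ consists of finite sets of states and actions, an initial state, transition probabilities $\Delta(s,a,s')$ for the actions available in $s$, and costs $C(s,a)\in\mathbb N_0$. A *Markov chain* has one available action per state. A *policy* maps finite paths to distributions over available actions. It may use arbitrary memory.

**Stochastic Shortest Path (SSP).** Fix goal states $\mathcal G\subseteq S$. For a run $s_0a_0s_1a_1\dots$, let $R_n=\sum_{i<n}C(s_i,a_i)$ and $R=\lim_n R_n$. We write $\mathcal F_n$ for the history up to $s_n$, and $v(s)$ for the minimal expected total cost from $s$.

**Conditional Value-at-Risk (CVaR).** For a random variable $X\ge0$ and a threshold $\mathsf t\in(0,1]$,
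$$\mathrm{CVaR}_{\mathsf t}(X)=\min_{b\ge0}\Big(b+\tfrac1{\mathsf t}\,\mathbb E(X-b)^+\Big).\tag{1}$$
The minimum is attained at the *value-at-risk* $\mathrm{VaR}_{\mathsf t}(X)=\min\{b\ge 0\mid \Pr[X>b]\le\mathsf t\}$ (Rockafellar and Uryasev 2002). Dually, for $y\ge0$,
$$\mathbb E(X-y)^+=\sup_{\mathsf t\in(0,1]}\mathsf t\,\big(\mathrm{CVaR}_{\mathsf t}(X)-y\big).\tag{2}$$

**Spectral Risk.** Let $g:[0,1]\to[0,1]$ be concave and non-decreasing, with $g(0)=0$ and $g(1)=1$. We always take $g$ to be Lipschitz, i.e. the spectrum is bounded, but its Lipschitz constant enters none of our results. The *spectral risk measure* of $g$ is
$$\rho(X)=\int_0^\infty g(\Pr[X>y])\,dy .$$
The choice $g(p)=\min(1,p/\mathsf t)$ gives $\mathrm{CVaR}_{\mathsf t}$. Every such $\rho$ is a mixture of CVaRs, and hence monotone, positively homogeneous, and subadditive (Acerbi 2002). We write $\rho(\pi)$ for the risk of $R$ under a policy $\pi$, and $\rho^*(\mathcal M)$ for the minimum over all policies. The minimum exists (see the appendix).

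**Perturbations.** A *perturbation* $\mathcal M'$ of $\mathcal M$ differs only in its transition function $\Delta'$, which has the same support as $\Delta$. Primes, as in $\mathbb E'$ and $\mathrm{CVaR}'_{\mathsf t}$, refer to $\mathcal M'$. We define
$$d_s=\max_{a,\,s',\,s''}\ \ln\frac{\Delta'(s,a,s')\,/\,\Delta(s,a,s')}{\Delta'(s,a,s'')\,/\,\Delta(s,a,s'')},\qquad D=\sum_{s\in S}d_s,$$
where $s'$ and $s''$ range over the successors of $(s,a)$. So $d_s$ is the largest Hilbert projective distance between corresponding distributions at $s$, and $D$ is symmetric in the two models. If every probability changes by a factor of at most $1+\varepsilon$ in either direction, then $D\le2|S|\ln(1+\varepsilon)$.

**Problem Statement.** We study the following question.

> *How far can the optimal risk of an SSP problem move under a perturbation of size $D$?*

For VaR there is no bound: it jumps by an arbitrary amount when the probability of an expensive outcome crosses $\mathsf t$. There is also no bound for the CVaR of a fixed policy, even an almost optimal one.

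**Example 1.** Fix $\mathsf t$ and let $m\to\infty$. There are two non-goal states $s$ and $s'$. In both, *wait* costs $1$, reaches the goal with probability $1/m$, and otherwise moves to $s$ or $s'$ with equal probability. The action *quit* costs $m^2$ and reaches the goal. In $\mathcal M'$, the even split becomes $\frac{1+\varepsilon}2:\frac{1-\varepsilon}2$ with $\varepsilon=m^{-1/3}$, so $D\to0$.

Let $\pi$ wait $m$ times. If the run has not ended and more than a fraction $\frac12+\frac\varepsilon4$ of these steps led to $s$, it quits. Otherwise it keeps waiting.

In $\mathcal M$, Hoeffding's inequality bounds the probability of quitting by $\exp(-m^{1/3}/8)$. Every policy pays stochastically at least $\min(T,m^2)$, where $T$ is geometric with mean $m$. Hence $\mathrm{CVaR}_{\mathsf t}(\pi)$ is within $o(1)$ of the optimum, which is $O(m)$. In $\mathcal M'$, the probability of quitting tends to $1/e$, so $\mathrm{CVaR}'_{\mathsf t}(\pi)=\Omega(m^2)$.

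**Assumptions.** We adopt the assumptions of Meggendorfer (2022). Goal states are absorbing and cost nothing, all other costs are positive, and $\hat s\notin\mathcal G$. Some policy reaches the goal almost surely from every state, so $v$ is finite. Perturbations preserve these assumptions.

## 3 Perturbations & Optimal Risk

By Example 1, a proof has to use optimality. We use it twice. First, it gives a value function that can only grow between two visits to the same state, and we bound the effect of a perturbation by this growth. Second, we show that an optimal policy cannot afford much growth.

### 3.1 Penalties and Potentials

Fix a spectral risk measure $\rho$ and a policy $\pi$ that is $\rho$-optimal in $\mathcal M$. Unless stated otherwise, probabilities in both models refer to $\pi$. Let $\dot g$ be the left derivative of $g$ (at $0$, the right derivative). The *penalty* of $\pi$ is
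$$\varphi(x)=\int_0^x\dot g(p_y)\,dy,\qquad\text{where }p_y=\Pr[R>y].$$
It is convex, non-decreasing, and Lipschitz. It is unbounded, since $\dot g(p_y)\to\dot g(0)\ge1$. For CVaR, we get $\varphi(x)=(x-b)^+/\mathsf t$ with $b=\mathrm{VaR}_{\mathsf t}(R)$.

If cost $r$ has already been paid in state $s$, the least expected penalty still to come in $\mathcal M$ is
$$f_s(r)=\inf_\sigma\ \mathbb E^\sigma_s[\varphi(r+R)]-\varphi(r),$$
where $\sigma$ ranges over the policies starting in $s$. Along a run, we write $N_n=f_{s_n}(R_n)$ and $\delta_n=\varphi(R_{n+1})-\varphi(R_n)\ge0$.

**Lemma 1.**

1. *Every $X\ge0$ satisfies $\rho(X)\le\rho^*(\mathcal M)+\mathbb E\varphi(X)-\mathbb E\varphi(R)$. In particular, $\mathbb E\varphi(R)\le\rho^*(\mathcal M)$.*
2. *Each $f_s$ is non-negative, bounded, continuous, and non-decreasing. The infimum defining it is attained.*
3. *On every path of positive probability, $\mathbb E[\varphi(R)\mid\mathcal F_n]=\varphi(R_n)+N_n$ and*
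$$N_n=\delta_n+\sum_{s'}\Delta(s_n,a_n,s')\,f_{s'}(R_{n+1}).\tag{3}$$

The same paths have positive probability in both models, so (3) also holds along the runs of $\mathcal M'$. There, however, the successor is drawn from $\Delta'$, which biases every step. A concave function with a kink at the current value absorbs this bias.

**Lemma 2.** *Let $\mu,\mu'$ be distributions with the same finite support, such that the ratios $\mu'/\mu$ differ by a factor of at most $e^d$. Let $X\ge0$ satisfy $\mathbb E_\mu X\le x$. Let $w:[0,\infty)\to[0,\infty)$ be non-increasing, with $w(z)\ge e^dw(x)$ for all $z<x$. Then $U(y)=\int_0^y w$ satisfies $\mathbb E_{\mu'}U(X)\le U(x)$.*

*Proof.* Pointwise, $U(X)-U(x)\le w(x)\big((X-x)^+-e^d(x-X)^+\big)$. If $\ell$ is the smallest of the ratios, then
$$\mathbb E_{\mu'}(X-x)^+\le \ell e^d\,\mathbb E_\mu(X-x)^+\le \ell e^d\,\mathbb E_\mu(x-X)^+\le e^d\,\mathbb E_{\mu'}(x-X)^+.\qquad\square$$

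We keep one kink per state and move it whenever the run visits that state. Since $f_s$ is non-decreasing, each kink moves in one direction only. Regardless of the number of visits, the kink of $s$ therefore travels a total distance of
$$H_s=\sup\{f_s(R_n)-f_s(0)\mid s_n=s\},$$
where $H_s=0$ if $s$ is never visited. We only pay for this distance.

**Lemma 3.** $\displaystyle\ \mathbb E'\varphi(R)\le e^D\Big(\mathbb E\varphi(R)+\sum_s d_s\,\mathbb E'H_s\Big).$

The right-hand side still involves $\mathcal M'$. To remove this dependence, we move between the models gradually and re-optimize on the way. For $\theta\in[0,1]$, let $\mathcal M_\theta$ have transition probabilities proportional to $\Delta^{1-\theta}(\Delta')^{\theta}$. The distance between $\mathcal M_\theta$ and $\mathcal M_\eta$ is $|\theta-\eta|D$.

**Lemma 4.** *Suppose that in every $\mathcal M_\theta$, an optimal policy and its penalty satisfy*
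$$\mathbb E\varphi(R)+\mathbb EH_s\le\kappa\,\rho^*(\mathcal M_\theta)\qquad\text{for all }s\notin\mathcal G.$$
*Then $\rho^*(\mathcal M')\le e^{\kappa D}\rho^*(\mathcal M)$.*

It remains to bound $\mathbb EH_s$, which is a question about a single model.

### 3.2 Markov Chains

In a Markov chain, the future after a visit to $s$ does not depend on the cost paid so far. The growth of $f_s$ between two visits can then be charged to the cost that the bad runs pay between these visits.

**Lemma 5.** *On a Markov chain with $\rho=\mathrm{CVaR}_{\mathsf t}$, we have $\mathbb E\varphi(R)+\mathbb EH_s\le\mathrm{CVaR}_{\mathsf t}(R)$ for all $s\notin\mathcal G$.*

**Theorem 1.** *Let $R$ and $R'$ be the total costs of two Markov chains at distance $D$. Then*
$$\mathrm{CVaR}_{\mathsf t}(R')\le e^D\,\mathrm{CVaR}_{\mathsf t}(R)\qquad\text{for all }\mathsf t\in(0,1].$$
*Consequently, $\rho(R')\le e^D\rho(R)$ for every spectral risk measure, and $\mathbb E\psi(R')\le\mathbb E\psi(e^DR)$ for every non-decreasing convex $\psi$.*

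*Proof.* Each $\mathcal M_\theta$ is a Markov chain, so Lemmas 4 and 5 give the first claim. The second follows by taking mixtures. By (2), the third holds for the functions $(x-y)^+$ with $y\ge0$. Every $\psi$ is a constant plus a non-negative mixture of these. $\square$

**Example 2.** The factor $e^D$ cannot be improved for any $\rho$. Take states $u_1,\dots,u_{n+1}$, starting in $u_1$. For $i\le n$, state $u_i$ costs $1$ and moves to $u_{i+1}$ with probability $p$, and to the goal otherwise. State $u_{n+1}$ costs $K$ and moves to the goal. Then $\rho(R)/K\to g(p^n)$ as $K\to\infty$. Now replace $p$ by $(1+\varepsilon)p$ and let $p\to0$. The ratio of the two limits tends to $(1+\varepsilon)^n$, and so does $e^D$.

### 3.3 Markov Decision Processes

One might hope to extend Theorem 1 by imitation: given a policy in $\mathcal M$, find one in $\mathcal M'$ that is worse by a factor of at most $1+O(D)$ at every threshold. This is impossible, even with a single non-goal state.

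**Example 3.** Let $k\ge3$. In state $s$, *wait* costs $1$, stays in $s$ with probability $\frac12$, and reaches the goal otherwise. The action *quit* costs $2k$ and reaches the goal. In $\mathcal M'$, the probability of staying is $q=(1+k^{-2})/2$, so $D\le3/k^2$. Let $\sigma$ wait $k$ times and then quit. In $\mathcal M$, it has $R\le3k$ and $\mathbb E(R-k)^+=2k\cdot2^{-k}$.

Suppose a policy in $\mathcal M'$ is within a factor $1+\eta$ of $\sigma$ at all thresholds, where $0\le\eta<\frac1{3k}$. By (2) with $y=3k(1+\eta)$, its cost is almost surely below $3k+1$, so it waits at most $k$ times.

Now take $y=k(1+\eta)$. Quitting after $j\le k$ waits gives an expected excess over $y$ of $q^j(j+k-\eta k)$, which is smallest for $j=k$. So (2) yields $q^k(2-\eta)k\le(1+\eta)\,2k\cdot2^{-k}$, and thus $(1+\frac1k)(1-\frac\eta2)\le1+\eta$. This forces $\eta\ge\frac1{2k}$, a contradiction. The relative loss is therefore at least $\frac1{3k}\ge\sqrt D/6$.

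A bound that is linear in $D$ thus needs a different argument. Suppose $f_s$ rises steeply over a short range of costs, and $\pi$ often visits $s$ just after the rise. The controller could then pretend to have arrived before the rise. This saves much penalty and ignores little cost, which contradicts optimality. We apply this argument at every scale.

**Lemma 6.** *Every $\rho$-optimal policy satisfies $\mathbb EH_s\le5\,\rho^*(\mathcal M)$ for all $s\notin\mathcal G$.*

*Proof.* Write $\rho^*=\rho^*(\mathcal M)$ and $h=f_s-f_s(0)$. The function $h$ is continuous and non-decreasing, and $h(0)=0$. For $z>0$, define the interval and the stopping time
$$J_z=\{y\ge0\mid z/3<h(y)\le3z\},\qquad \tau=\min\{n\mid s_n=s,\ z<h(R_n)\le3z\}.$$
We claim that
$$\tfrac23\,z\,\Pr[\tau<\infty]\le\int_{J_z}g(p_y)\,dy.\tag{4}$$

We may assume $\Pr[\tau<\infty]>0$. Then $J_z$ is non-empty, and $r=\inf J_z$ satisfies $h(r)=z/3$. Let $\tilde\pi$ follow $\pi$ until $\tau$ and then switch to a policy attaining $f_s(r)$. Denote its total cost by $\tilde R$. The cost it ignores is $X=R_\tau-r$ if $\tau<\infty$, and $X=0$ otherwise. Optimality of $\pi$, subadditivity, and Lemma 1(1) give
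$$\rho^*\le\rho(\tilde R)\le\rho(X)+\rho(\tilde R-X)\le\rho(X)+\rho^*+\mathbb E\varphi(\tilde R-X)-\mathbb E\varphi(R).$$
The two policies agree until $\tau$. So by Lemma 1(3),
$$\begin{aligned}\rho(X)&\ge\mathbb E\varphi(R)-\mathbb E\varphi(\tilde R-X)\\&=\mathbb E\big[\big(\varphi(R_\tau)+f_s(R_\tau)-\varphi(r)-f_s(r)\big)\mathbf 1[\tau<\infty]\big]\ \ge\ \tfrac23\,z\,\Pr[\tau<\infty].\end{aligned}$$
Moreover, $X$ has the same law under both policies. For $x>0$, the event $X>x$ implies $r+x\in J_z$ and $R>r+x$. Hence $\rho(X)\le\int_{J_z}g(p_y)\,dy$, which proves (4).

Almost surely $s$ is visited finitely often, so $z<H_s\le3z$ implies $\tau<\infty$. Divide (4) by $z$ and integrate over $z>0$. The left side becomes at least
$$\tfrac23\int_0^\infty\Pr[H_s/3\le z<H_s]\,dz=\tfrac49\,\mathbb EH_s.$$
On the right, $y\in J_z$ means $h(y)/3\le z<3h(y)$, and this range has measure at most $\ln9$ under $dz/z$. So the right side becomes at most $\ln9\cdot\int_0^\infty g(p_y)\,dy=\ln 9\cdot\rho^*$. Finally, $\frac94\ln9<5$. $\square$

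**Theorem 2.** *For all MDP $\mathcal M$ and $\mathcal M'$ at distance $D$ and every spectral risk measure $\rho$,*
$$e^{-6D}\rho^*(\mathcal M)\le\rho^*(\mathcal M')\le e^{6D}\rho^*(\mathcal M).$$
*In particular, if every transition probability changes by a factor of at most $1+\varepsilon$, the optimal $\mathrm{CVaR}_{\mathsf t}$ changes by a factor of at most $(1+\varepsilon)^{12|S|}$, for every $\mathsf t$.*

*Proof.* By Lemmas 1(1) and 6, Lemma 4 applies with $\kappa=6$. Exchanging the two models gives the lower bound. $\square$

**Remark 1.** Example 2 approaches the factor $(1+\varepsilon)^{|S|-2}$. The worst-case relative condition number is therefore $\Theta(|S|)$ at every threshold, just as for the expectation. We do not claim that the constant $6$ is optimal.

### 3.4 Optimal Policies

Theorem 2 lets the controller adapt to the perturbation. We now keep the policy fixed and restrict to CVaR. Lemma 3 still applies, but we have to bound $H_s$ in the perturbed model. We do so through $Y=\sup_nN_n$, which is at least $H_s$.

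**Lemma 7.** *For all $\lambda>0$, we have $e^D\lambda\Pr'[Y>\lambda]\le N_0+(e^D-1)\,\mathbb E'\min(Y,\lambda)$.*

**Theorem 3.** *Let $\pi$ be any $\mathrm{CVaR}_{\mathsf t}$-optimal policy of $\mathcal M$, and let $\beta=1-e^{-D}$. Then*
$$\mathrm{CVaR}'_{\mathsf t}(\pi)\le e^{2D}\,\mathsf t^{-\beta}\,\mathrm{CVaR}^*_{\mathsf t}(\mathcal M)\le e^{8D}\,\mathsf t^{-\beta}\,\mathrm{CVaR}^*_{\mathsf t}(\mathcal M').$$

*Proof.* Let $c=\mathrm{CVaR}^*_{\mathsf t}(\mathcal M)$ and $b=\mathrm{VaR}_{\mathsf t}(R)$, so that $N_0=c-b$. We have $f_s(r)\le v(s)/\mathsf t$ and $f_s(0)\ge(v(s)-b)/\mathsf t$. Since $b\le c$, this gives $H_s\le\min(Y,c/\mathsf t)$.

Set $Q(\lambda)=c+(e^D-1)\,\mathbb E'\min(Y,\lambda)$. This function is Lipschitz, with derivative $(e^D-1)\Pr'[Y>\lambda]$ almost everywhere. By Lemma 7, the derivative is at most $\beta Q(\lambda)/\lambda$. As $Q(c)\le e^Dc$, integration yields $Q(c/\mathsf t)\le e^D\mathsf t^{-\beta}c$.

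From $D\le e^D-1$ we get $\sum_sd_s\,\mathbb E'H_s\le Q(c/\mathsf t)-c$. Now (1) and Lemma 3 give
$$\mathrm{CVaR}'_{\mathsf t}(\pi)\le b+\mathbb E'\varphi(R)\le b+e^D\big(Q(c/\mathsf t)-b\big)\le e^{2D}\mathsf t^{-\beta}c.$$
The second inequality of the theorem follows from Theorem 2. $\square$

So the failure in Example 1 cannot occur for an exactly optimal policy, however much memory it uses. Unlike Theorem 2, this bound depends on $\mathsf t$. The dependence is necessary, with exactly the exponent $\beta$.

**Example 4.** Fix $\mathsf t$ and $D$. Let $L=\ln(1/\mathsf t)$, $k=\lceil1/\mathsf t\rceil$, and let $m>2$ be an integer. In the initial state, *wait* costs $1$, reaches the goal with probability $1/m$, and stays otherwise. The action *quit* costs $1$. With probability $\frac1{2k}$ it leads to a state that costs $km$ and then moves to the goal, and otherwise it reaches the goal directly. In $\mathcal M'$, the odds that *wait* reaches the goal are divided by $e^D$. The distance is then $D$, and the new success probability $q$ satisfies $mq\to e^{-D}$ as $m\to\infty$.

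Always waiting and taking $b=\lceil mL\rceil$ in (1) shows that $\mathrm{CVaR}^*_{\mathsf t}(\mathcal M)\le m(L+2)$. Let $\pi$ be any optimal policy. By (3), once the accumulated cost reaches the VaR, $\pi$ only uses actions that are optimal for the expected cost. Quitting is the only such action, because $1+m/2<m$. Hence $\pi$ waits at most $m(L+2)$ times.

In $\mathcal M'$, it therefore pays $km$ with probability at least $\frac1{2k}(1-q)^{m(L+2)}$, a number below $\mathsf t$. For large $m$, it follows that
$$\frac{\mathrm{CVaR}'_{\mathsf t}(\pi)}{\mathrm{CVaR}^*_{\mathsf t}(\mathcal M)}\ \ge\ \frac{(1-q)^{m(L+2)}}{2\,\mathsf t\,(L+2)}\ \ge\ \frac{\mathsf t^{-\beta}}{15\,(L+2)}.$$

**Remark 2.** The proofs of Lemmas 3 and 7 use $\Delta'$ one step at a time. The first inequality of Theorem 3 thus also holds against an adversary who sees the history and, in every step, picks a distribution within distance $d_s$ of $\Delta(s,a,\cdot)$.

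### 3.5 Fixed Precision

Suppose every transition probability is rounded to $k$ significant bits, meaning a relative error of at most $2^{-k}$, and the distributions are renormalized.

**Corollary 1.** *Let $0<\varepsilon\le1$ and $k\ge\log_2(|S|/\varepsilon)+5$. Rounding changes every optimal spectral risk by a factor of at most $1+\varepsilon$. With $\log_2(2+\ln(1/\mathsf t))$ further bits, every $\mathrm{CVaR}_{\mathsf t}$-optimal policy of the rounded model is optimal up to a factor of $1+\varepsilon$ in the original model.*

*Proof.* Renormalization does not affect $d_s$, so $D\le|S|\ln\frac{1+2^{-k}}{1-2^{-k}}\le3|S|2^{-k}$. In the first case, $6D\le\varepsilon\ln2$. In the second, $(8+\ln(1/\mathsf t))D\le\varepsilon\ln2$. Apply Theorems 2 and 3, using $\beta\le D$ and $2^\varepsilon\le1+\varepsilon$. $\square$

The corollary concerns errors in the input. Rounding inside a particular solver requires a separate analysis.

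## 4 Conclusion

Risk-aware SSP can require exponential horizons and exponential memory. We have shown that its optimal value nevertheless has the same worst-case condition number as the expected cost, up to a constant factor. Optimal policies are stable too, at the price of a power of the threshold that we determined exactly.

Two questions remain open. The best constant in Theorem 2 lies between $1$ and $6$. Moreover, we do not know whether a single, deliberately cautious policy can stay within a factor $e^{O(D)}$ of the optimum in all models at distance at most $D$, uniformly in the threshold. By Example 4, such a policy cannot in general be optimal for the given model.

## A Technical Appendix

### A.1 Proofs – Penalties and Potentials

*Existence of optimal policies.* The set of policies is a countable product of simplices, and hence compact and metrizable. Every step outside the goal costs at least $1$, so the event $R>y$ is decided within $\lfloor y\rfloor+1$ steps. Its probability under $\sigma$ in $\mathcal M_\theta$ is therefore continuous in $(\theta,\sigma)$. By Fatou's lemma, the risk is lower semicontinuous in $(\theta,\sigma)$. So the minimum over $\sigma$ is attained, and $\theta\mapsto\rho^*(\mathcal M_\theta)$ is lower semicontinuous. Since $\mathbb EX\le\rho(X)\le\dot g(0)\,\mathbb EX$, the minimum is finite and at least $1$, and optimal policies have finite expected cost. $\square$

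*Proof of Lemma 1.* **First part.** Concavity gives $g(q)\le g(p_y)+\dot g(p_y)(q-p_y)$. Take $q=\Pr[X>y]$ and integrate over $y$, using $\mathbb E\varphi(X)=\int_0^\infty\dot g(p_y)\Pr[X>y]\,dy$. The special case is $X=0$.

**Second part.** For fixed $x\ge0$, the function $r\mapsto\varphi(r+x)-\varphi(r)$ is non-decreasing by convexity. It is $\dot g(0)$-Lipschitz and takes values in $[0,\dot g(0)x]$. Policies of infinite expected cost have infinite expected penalty and can be ignored. Taking expectations and the infimum shows that $f_s$ is non-decreasing and Lipschitz, with values in $[0,\dot g(0)v(s)]$. The infimum is attained because $\mathbb E_s^\sigma\varphi(r+R)=\sup_n\mathbb E_s^\sigma\varphi(r+R_n)$ is lower semicontinuous in $\sigma$.

**Third part.** Apply the first part to the total cost of any other policy. Its risk is at least $\rho^*(\mathcal M)$, so $\pi$ minimizes $\mathbb E\varphi(R)$. By definition of $f_s$, we have $\mathbb E[\varphi(R)\mid\mathcal F_n]\ge\varphi(R_n)+N_n$. If this were strict after a path of positive probability, changing $\pi$ after that path would lower $\mathbb E\varphi(R)$. So equality holds.

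The same lower bound applies after conditioning on $a_n$ as well. Hence it is tight for every action played with positive probability. Expanding this conditional expectation over $s_{n+1}$ gives (3). $\square$

*Proof of Lemma 3.* Let $K_n^s$ be the maximum of $f_s(0)$ and all $N_i$ with $i\le n$ and $s_i=s$. Then $K_0^s=f_s(0)$ and $K^s_n-K_0^s\le H_s$. Since $f_s$ and $R_i$ are non-decreasing, we also have $K_n^{s_n}=N_n$. Define
$$w_n(z)=\exp\Big(\sum_sd_s\,\mathbf 1[z<K_n^s]\Big),\qquad U_n(y)=\int_0^yw_n(z)\,dz.$$
The weights lie in $[1,e^D]$. They are non-increasing in $z$ and non-decreasing in $n$. For $z<N_n$, they satisfy $w_n(z)\ge e^{d_{s_n}}w_n(N_n)$.

By (3), Lemma 2 applies to $X=\delta_n+N_{n+1}$ and $x=N_n$. Together with $w_n\ge1$, this gives
$$\mathbb E'[\delta_n+U_n(N_{n+1})\mid\mathcal F_n,a_n]\le\mathbb E'[U_n(\delta_n+N_{n+1})\mid\mathcal F_n,a_n]\le U_n(N_n).$$
Moreover, $U_{n+1}(N_{n+1})\le U_n(N_{n+1})+\int_0^\infty(w_{n+1}-w_n)$. Summing over the steps and using $U_n\ge0$, we obtain
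$$\mathbb E'\varphi(R_n)\le U_0(N_0)+\mathbb E'\int_0^\infty(w_n-w_0).$$
The first term is at most $e^DN_0=e^D\,\mathbb E\varphi(R)$. For the second, the mean value theorem gives
$$w_n(z)-w_0(z)\le e^D\sum_sd_s\,\mathbf 1[K_0^s\le z<K_n^s],$$
so the integral is at most $e^D\sum_sd_sH_s$. Monotone convergence as $n\to\infty$ finishes the proof. $\square$

*Proof of Lemma 4.* If $D=0$, the two models coincide. So let $D>0$.

**Local bound.** Fix $\theta<1$. Take the optimal policy of $\mathcal M_\theta$ from the hypothesis, with $\varphi$ and $H_s$ defined in $\mathcal M_\theta$. Write $\mathbb E_\eta$ for expectations under this policy in $\mathcal M_\eta$. For $\eta>\theta$ and $d=(\eta-\theta)D$, Lemmas 1(1) and 3 give
$$\rho^*(\mathcal M_\eta)-\rho^*(\mathcal M_\theta)\le\mathbb E_\eta\varphi(R)-\mathbb E_\theta\varphi(R)\le(e^d-1)\,\mathbb E_\theta\varphi(R)+d\,e^d\max_{s\notin\mathcal G}\mathbb E_\eta H_s.$$
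In $\mathcal M_\theta$, the countably many finite paths ending at their first goal state carry all the probability. The probability of each is continuous in $\eta$. So the law of the run, stopped at the goal, converges in total variation as $\eta\to\theta$. Since $H_s$ is a bounded function of the stopped run, $\mathbb E_\eta H_s\to\mathbb E_\theta H_s$. Thus $F(\theta)=\ln\rho^*(\mathcal M_\theta)$ satisfies
$$\limsup_{\eta\downarrow\theta}\frac{F(\eta)-F(\theta)}{\eta-\theta}\le\kappa D.$$

**Global bound.** Let $\bar\kappa>\kappa$. The set $\{\theta\in[0,1]\mid F(\theta)\le F(0)+\bar\kappa D\theta\}$ contains $0$. It is closed, because $F$ is lower semicontinuous. By the local bound, its maximum cannot be less than $1$. Letting $\bar\kappa\downarrow\kappa$ gives $F(1)\le F(0)+\kappa D$. $\square$

### A.2 Proofs – Markov Chains

*Proof of Lemma 5.* Let $b=\mathrm{VaR}_{\mathsf t}(R)$ and $V(r)=\varphi(r)+f_s(r)=\frac1{\mathsf t}\mathbb E_s(r+R-b)^+$. For $r\le r'$, we have
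$$V(r')-V(r)\le\tfrac1{\mathsf t}(r'-r)\,{\Pr}_s[r'+R>b].$$
Let $\tau_1<\tau_2<\dots$ be the visits to $s$, of which there are almost surely finitely many. Set $r_0=0$ and $r_k=R_{\tau_k}$, and let $B$ be the last of the values $r_k$. By the strong Markov property,
$$H_s+\varphi(B)=V(B)-V(0)\le\tfrac1{\mathsf t}\sum_{k:\,\tau_k<\infty}(r_k-r_{k-1})\Pr[R>b\mid\mathcal F_{\tau_k}].$$
Each $r_k-r_{k-1}$ is known at time $\tau_k$. Taking expectations therefore gives $\mathbb EH_s+\mathbb E\varphi(B)\le\frac1{\mathsf t}\mathbb E\big[B\,\mathbf 1[R>b]\big]$. In addition, $\varphi(R)-\varphi(B)\le\frac1{\mathsf t}(R-B)\mathbf 1[R>b]$. Adding the two yields
$$\mathbb E\varphi(R)+\mathbb EH_s\le\tfrac1{\mathsf t}\mathbb E\big[R\,\mathbf 1[R>b]\big]=\tfrac b{\mathsf t}\Pr[R>b]+\tfrac1{\mathsf t}\mathbb E(R-b)^+\le\mathrm{CVaR}_{\mathsf t}(R).\qquad\square$$

### A.3 Proofs – Optimal Policies

*Proof of Lemma 7.* We modify the potential from Lemma 3. Let $K_n^s$ be the maximum of $0$ and all $N_i$ with $i\le n$ and $s_i=s$. Again $K_n^{s_n}=N_n$. Define
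$$w_n(z)=\mathbf 1[z<\lambda]\exp\Big(\sum_sd_s\,\mathbf 1[z<K_n^s]\Big),\qquad U_n(y)=\int_0^yw_n(z)\,dz.$$
These weights satisfy the hypothesis of Lemma 2 at $x=N_n$: as before if $N_n<\lambda$, and because $w_n(N_n)=0$ otherwise. By (3) and $\delta_n\ge0$, Lemma 2 gives $\mathbb E'[U_n(N_{n+1})\mid\mathcal F_n]\le U_n(N_n)$. Since also $U_{n+1}\le U_n+\int_0^\lambda(w_{n+1}-w_n)$, the process
$$Z_n=U_n(N_n)-\int_0^\lambda(w_n-1)=\min(N_n,\lambda)-\int_{\min(N_n,\lambda)}^\lambda(w_n-1)$$
is a bounded supermartingale in $\mathcal M'$, with $Z_0\le N_0$.

Let $\tau$ be the first $n$ with $N_n>\lambda$. If $\tau<\infty$, then $Z_\tau=\lambda$. For $n<\tau$, we have $Z_n\ge-(e^D-1)\max_{i\le n}N_i$, because $w_n$ equals $1$ between this maximum and $\lambda$. Optional stopping at $\min(\tau,n)$, followed by bounded convergence, yields
$$\lambda\,{\Pr}'[Y>\lambda]\le N_0+(e^D-1)\,\mathbb E'\big[Y\,\mathbf 1[Y\le\lambda]\big].$$
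Adding $(e^D-1)\lambda\Pr'[Y>\lambda]$ to both sides proves the claim. $\square$
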